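# A Short Complexity Proof for an Adaptive Riemannian Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the worst-case complexity theorem of Grapiglia and Stella for their adaptive gradient method on a complete Riemannian manifold. As in their theorem, the objective function is assumed to have a lower bound and a Lipschitz continuous gradient field. The proof rests on an explicit potential that cannot increase between two resets of the stepsize, however large the stepsize is. It covers both the conservative and the flexible version of the method, and it gives smaller constants. Under their two additional assumptions for the flexible version (a growth condition on the objective and a cap on the reset values), the same potential improves the bound of $\mathcal{O}(|\log(\epsilon)|\epsilon^{-2})$ gradient evaluations to $\mathcal{O}(\epsilon^{-2})$ for each fixed choice of the parameters.

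**Keywords:** Riemannian Optimization; Adaptive Stepsizes; Potential Function; Worst-Case Complexity Bounds

## 1 Introduction

To minimize a smooth function $f$ on a complete Riemannian manifold, the gradient method takes the steps

$$x_{k+1}=\exp_{x_k}\left(-t_k\operatorname{grad} f(x_k)\right),\quad k\geq 0.$$

If the gradient field is $L$-Lipschitz, then $t_k=1/L$ is a safe stepsize. Since $L$ is rarely known, one would like a rule that finds suitable stepsizes from the observed gradients. In Euclidean space, the method WNGrad of Wu, Ward and Bottou [9] does this with $t_k=1/b_k$ and

$$b_{k+1}=b_k+\frac{\|\operatorname{grad} f(x_{k+1})\|^2}{b_k}.$$

Grapiglia and Stella [4] extended this rule to manifolds. Their *conservative version* keeps the rule unchanged, while their *flexible version* may reset $b_k$ to a smaller value once the gradient has decreased enough. For $f$ bounded below with a Lipschitz gradient field, their main theorem [4, Theorem 3.7] bounds the number of iterations needed to reach $\|\operatorname{grad} f(x_k)\|\leq\epsilon$. The bound is $\mathcal{O}(\epsilon^{-2})$ for the conservative version. For the flexible version it depends on the iterates at the resets, and it becomes $\mathcal{O}(|\log(\epsilon)|\epsilon^{-2})$ under two further assumptions, called A3 and A4 below [4, Theorem 3.9].

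The proofs in [4, 9] cut the iterations at the first index where $b_k$ reaches $L$. They then need separate estimates for the time taken to get there, the increase of $f$ on the way, the overshoot of $b_k$, and the later growth of $b_k$. A similar cut is used for the related method AdaGrad-Norm in [2, 6, 8]. For AdaGrad, Gratton, Jerad and Toint [5] avoid the cut by solving an implicit inequality that involves a logarithm.

Here we show that neither device is needed. Between resets, the quantity

$$\Phi_k=b_k+2\left(f(x_k)-f_{low}\right)+4L^2\left(t_k+t_k^3\|\operatorname{grad} f(x_k)\|^2\right),$$

where $f_{low}$ is a lower bound for $f$, never increases. Hence $b_k$ stays bounded. But $b_k^2$ grows by at least $2\epsilon^2$ per iteration while the gradient norm exceeds $\epsilon$, so this cannot go on for long. This observation replaces Lemmas 3.3–3.6 of [4] and their case distinctions. We use no result of [4], and we also prove the geometric estimates that we need.

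Several ingredients come from earlier work. The plan of bounding $b_k$ and the expansion of $b_{k+1}^2$ appear in [9]. The division into blocks and the count of the resets are those of [4]. The summability of terms like $t_k^3\|\operatorname{grad} f(x_k)\|^2$ is known for AdaGrad; see [5, Lemma 3.1]. The closest technique is that of Wang, Zhang, Ma and Chen [7] for stochastic AdaGrad-Norm. They add a telescoping auxiliary term to $f$ and use such cubic terms to compare consecutive gradients, while the second-order term of the descent inequality still produces a logarithm. In our argument the cubic term absorbs that error too, which makes $\Phi_k$ monotone.

Section 2 proves an inequality for a single gradient step. Section 3 recalls the algorithm and proves the complexity results of [4]. Section 4, which is not needed for those results, derives two further bounds for the flexible version.

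## 2 Notation and a Key Inequality

Throughout, $M$ is a connected and complete Riemannian manifold with metric $\langle\cdot,\cdot\rangle$, norm $\|\cdot\|$ and exponential map $\exp$. For a curve $\gamma:[a,b]\to M$, we write $\ell(\gamma)$ for its length and $P_{\gamma,a,b}$ for parallel transport along it. Following [3, 4], the gradient field of a continuously differentiable function $f:M\to\mathbb{R}$ is called $L$-Lipschitz if every geodesic $\gamma:[a,b]\to M$ satisfies

$$\|P_{\gamma,a,b}\operatorname{grad} f(\gamma(a))-\operatorname{grad} f(\gamma(b))\|\leq L\ell(\gamma). \tag{1}$$

The geometry enters only through the next lemma, which holds for every stepsize.

**Lemma 2.1.** *Let the gradient field of $f$ be $L$-Lipschitz. If $x\in M$, $t>0$ and $y=\exp_x(-t\operatorname{grad} f(x))$, then*

$$t\|\operatorname{grad} f(y)\|^2+2\left(f(y)-f(x)\right)\leq 4L^2t^3\|\operatorname{grad} f(x)\|^2. \tag{2}$$

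*Proof.* Put $g=\|\operatorname{grad} f(x)\|$, $u=Lt$ and $\gamma(s)=\exp_x(-s\operatorname{grad} f(x))$. The velocity $\dot\gamma(s)$ is the parallel transport of $-\operatorname{grad} f(x)$, so it has norm $g$, and (1) reads

$$\|\operatorname{grad} f(\gamma(s))+\dot\gamma(s)\|\leq Lsg,\quad 0\leq s\leq t.$$

Taking $s=t$ gives $\|\operatorname{grad} f(y)\|\leq(1+u)g$. Also,

$$(f\circ\gamma)'(s)=\langle\operatorname{grad} f(\gamma(s))+\dot\gamma(s),\dot\gamma(s)\rangle-g^2\leq(Ls-1)g^2,$$

and integration gives the usual descent inequality $2(f(y)-f(x))\leq(u-2)tg^2$ (cf. [1]). Thus the left-hand side of (2) is at most

$$\left[(1+u)^2+u-2\right]tg^2=\left[4u^2-3\left(u-\tfrac12\right)^2-\tfrac14\right]tg^2\leq 4u^2tg^2. \qquad\square$$

## 3 The Algorithm and Its Complexity Analysis

We minimize a continuously differentiable function $f:M\to\mathbb{R}$ under the hypotheses of [4]:

**A1.** Inequality (1) holds along every geodesic.

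**A2.** The function $f$ has a lower bound $f_{low}\in\mathbb{R}$.

We abbreviate $g_k=\|\operatorname{grad} f(x_k)\|$ and $\Delta_k=f(x_k)-f_{low}\geq 0$. The method can then be written as follows.

**Algorithm 1** (Grapiglia and Stella [4]).

**Step 0.** Choose $x_0\in M$, an integer $\hat c\geq 1$, numbers $b_0\geq b_{\min}>0$, and $\alpha\in[0,1)$. Put $\omega_0=g_0$, $c_0=0$ and $k=0$.

**Step 1.** Put $t_k=1/b_k$ and $x_{k+1}=\exp_{x_k}(-t_k\operatorname{grad} f(x_k))$.

**Step 2.** If $g_{k+1}\leq\alpha\omega_k$ and $c_k+1=\hat c$, choose $\hat b_k\in[b_{\min},b_k]$ and put

$$b_{k+1}=\hat b_k,\qquad\omega_{k+1}=g_{k+1},\qquad c_{k+1}=0. \tag{3}$$

Otherwise, put

$$b_{k+1}=b_k+\frac{g_{k+1}^2}{b_k},\qquad\omega_{k+1}=\omega_k,\qquad c_{k+1}=\begin{cases}c_k+1,&\text{if } g_{k+1}\leq\alpha\omega_k,\\ 0,&\text{if } g_{k+1}>\alpha\omega_k.\end{cases} \tag{4}$$

**Step 3.** Increase $k$ by one and return to Step 1.

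The conservative version has $\alpha=0$ and the flexible version has $\alpha\in(0,1)$. We call the index $k+1$ a *reset* when (3) is used. Each iteration costs one gradient evaluation, and $b_k\geq b_{\min}$ for all $k$.

Define the potential

$$\Phi_k=b_k+2\Delta_k+4L^2\left(t_k+t_k^3g_k^2\right). \tag{5}$$

**Lemma 3.1.** *Suppose that A1 and A2 hold. If $0\leq p\leq q$ and none of the indices $p+1,\ldots,q$ is a reset, then*

$$\Phi_q\leq\Phi_p\qquad\text{and}\qquad 2\sum_{k=p+1}^{q}g_k^2<\Phi_p^2. \tag{6}$$

*Proof.* Let $p\leq k<q$. By (4) we have $t_{k+1}\leq t_k$ and

$$t_{k+1}+t_{k+1}^3g_{k+1}^2\leq t_{k+1}\left(1+t_k^2g_{k+1}^2\right)=t_k.$$

Together with $b_{k+1}-b_k=t_kg_{k+1}^2$ and Lemma 2.1, this gives

$$\Phi_{k+1}-\Phi_k\leq t_kg_{k+1}^2+2(\Delta_{k+1}-\Delta_k)-4L^2t_k^3g_k^2\leq 0.$$

Hence $b_q\leq\Phi_q\leq\Phi_p$. Squaring the update (4) gives $b_{k+1}^2-b_k^2\geq 2g_{k+1}^2$, and so

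$$2\sum_{k=p+1}^{q}g_k^2\leq b_q^2-b_p^2<\Phi_p^2. \qquad\square$$

Now fix $\epsilon\in(0,1)$ and an integer $T\geq 0$ such that

$$g_k>\epsilon\quad\text{for }k=0,\ldots,T. \tag{7}$$

Let $k_1<\cdots<k_m$ be the resets in $\{1,\ldots,T\}$, and put $k_0=0$ and $k_{m+1}=T+1$. (The number $m$ is denoted by $|D_T|$ in [4].) For $\alpha\in(0,1)$, write

$$N_\epsilon=\frac{\log\left(g_0\epsilon^{-1}\right)}{|\log(\alpha)|}.$$

The constants in [4] are $C_i=L^2+4+A_i$, where

$$A_i=4\left[\left(b_{k_i}+\frac{2g_{k_i}^2}{b_{k_i}}+3L+\frac{2L^2}{b_{\min}}\right)\left(1+\frac{2L}{b_{\min}}\right)+4\Delta_{k_i}\right]^2\left(\frac{L^2}{b_{\min}^2}+1\right)^2. \tag{8}$$

The following theorem is [4, Theorem 3.7] with each $C_i$ replaced by a smaller number.

**Theorem 3.2.** *Suppose that A1 and A2 hold and that the iterates of Algorithm 1 satisfy (7). Put $B_i=1+\frac12\Phi_{k_i}^2$. Then*

$$T<B_0\,\epsilon^{-2}\quad\text{if }\alpha=0, \tag{9}$$

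*and*

$$T<\left(\max_{0\leq i\leq m}B_i\right)(N_\epsilon+1)\,\epsilon^{-2}\quad\text{if }\alpha\in(0,1). \tag{10}$$

*Moreover, $\Phi_{k_i}^2\leq A_i$, and therefore $B_i<C_i$, for $i=0,\ldots,m$.*

*Proof.* Apply Lemma 3.1 with $p=k_i$ and $q=k_{i+1}-1$, and add the results for $i=0,\ldots,m$. The sums cover the $T-m$ indices in $\{1,\ldots,T\}$ that are not resets, so $2(T-m)\epsilon^2<\sum_{i=0}^m\Phi_{k_i}^2$ by (7). Since $\epsilon<1$, it follows that

$$T<(m+1)\left(\max_{0\leq i\leq m}B_i\right)\epsilon^{-2}.$$

The value of $\omega_k$ changes only at resets, so $\omega_k=g_{k_i}$ for $k_i\leq k<k_{i+1}$. The test in Step 2 then gives

$$g_{k_{i+1}}\leq\alpha g_{k_i}\quad\text{for }0\leq i<m. \tag{11}$$

If $\alpha=0$, then (7) and (11) force $m=0$. If $\alpha\in(0,1)$, they give $\epsilon<g_{k_m}\leq\alpha^mg_0$, so $m<N_\epsilon$. This proves (9) and (10).

To compare the constants, expand the square root of (8), discard nonnegative terms and use $b_{k_i}\geq b_{\min}$:

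$$\sqrt{A_i}\geq 2b_{k_i}+8\Delta_{k_i}+\frac{4L^2}{b_{\min}}+\frac{4L^2g_{k_i}^2}{b_{k_i}b_{\min}^2}\geq\Phi_{k_i}. \qquad\square$$

This completes the proof of the main theorem. Its two consequences in [4], Corollary 3.8 and Theorem 3.9, follow quickly.

**Corollary 3.3.** *Under A1 and A2, the iterates of Algorithm 1 satisfy $\liminf_{k\to\infty}g_k=0$.*

*Proof.* If some $g_k$ vanishes, then so do all later ones. Hence, if the claim fails, there is an $\epsilon\in(0,1)$ for which (7) holds for every $T$. By (11), the whole run then has finitely many resets. The right-hand side of (9) or (10) is therefore bounded independently of $T$, a contradiction. □

For the flexible version, the dependence on the iterates $x_{k_i}$ is removed in [4] by two more hypotheses:

**A3.** For some $a_1,a_2,\theta>0$, the inequality $f(x)\leq a_1+a_2\|\operatorname{grad} f(x)\|^\theta$ holds on $M$.

**A4.** The values $\hat b_k$ chosen in (3) do not exceed some constant $\hat b_{\max}$.

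Put $\hat b=\max\{b_0,\hat b_{\max}\}$ and $\tilde f=a_1+a_2g_0^\theta$, and let

$$A=4\left[\left(\hat b+\frac{2g_0^2}{b_{\min}}+3L+\frac{2L^2}{b_{\min}}\right)\left(1+\frac{2L}{b_{\min}}\right)+4(\tilde f-f_{low})\right]^2\left(\frac{L^2}{b_{\min}^2}+1\right)^2.$$

**Theorem 3.4.** *Suppose that A1–A4 hold, that $\alpha\in(0,1)$, and that the iterates of Algorithm 1 satisfy (7). Then $\Phi_{k_i}^2\leq A$ for $i=0,\ldots,m$, and*

$$T<\left(1+\tfrac12A\right)(N_\epsilon+1)\,\epsilon^{-2}. \tag{12}$$

*Proof.* By (11) we have $g_{k_i}\leq g_0$, so $f(x_{k_i})\leq\tilde f$ by A3. Also $b_{\min}\leq b_{k_i}\leq\hat b$ by A4. Thus $A_i\leq A$, and Theorem 3.2 gives both claims. □

Theorem 3.9 of [4] is (12) with the larger constant $L^2+4+A$.

## 4 Further Bounds for the Flexible Version

Lemma 3.1 bounds the sum of the squared gradient norms in a block, which says more than a bound on its length. In the early blocks, gradient norms much larger than $\epsilon$ recur regularly. As is usual for restart schemes, the block lengths can therefore be summed as a geometric series.

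**Theorem 4.1.** *Suppose that A1 and A2 hold, that $\alpha\in(0,1)$, and that the iterates of Algorithm 1 satisfy (7). Put $\Psi=\max_{0\leq i\leq m}\Phi_{k_i}$. Then*

$$T<\hat cN_\epsilon+\left(1+\frac{\hat c}{1-\alpha^2}\right)\frac{\Psi^2}{2\epsilon^2} \tag{13}$$

*and*

$$\Psi\leq\Phi_0+KN_\epsilon,\quad\text{where}\quad K=4L^2\left(\frac{1}{b_{\min}}+\frac{g_0^2}{b_{\min}^3}\right). \tag{14}$$

*If A3 and A4 also hold, then $\Psi^2\leq A$.*

*Proof.* Fix $i<m$, and let $n_i$ be the number of indices $k$ with $k_i<k<k_{i+1}$ and $g_k>\alpha g_{k_i}$. The counter $c_k$ is zero at $k_i$ and at each of these indices. Starting from zero, $\hat c$ consecutive indices with $g_k\leq\alpha g_{k_i}$ produce the next reset. Hence

$$k_{i+1}-k_i\leq\hat c\,(n_i+1).$$

By (11) and (7), each of the $n_i$ indices satisfies $g_k>g_{k_{i+1}}>\alpha^{-(m-1-i)}\epsilon$. Lemma 3.1 then gives

$$n_i\leq\alpha^{2(m-1-i)}\frac{\Psi^2}{2\epsilon^2}.$$

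For the last block, the same lemma gives $T-k_m<\Psi^2/(2\epsilon^2)$. Adding the block lengths and using $m<N_\epsilon$ proves (13).

Next, let $k+1\leq T$ be a reset. Then $b_{\min}\leq b_{k+1}\leq b_k$ and $g_{k+1}\leq g_0$, so (5) and Lemma 2.1 give

$$\Phi_{k+1}-\Phi_k\leq K+2(\Delta_{k+1}-\Delta_k)-4L^2t_k^3g_k^2\leq K.$$

At all other steps the potential does not increase. Thus $\Phi_{k_i}\leq\Phi_0+iK$, which proves (14). The last claim is part of Theorem 3.4. □

For fixed parameters, the flexible version therefore reaches $g_k\leq\epsilon$ within $\mathcal{O}(\epsilon^{-2})$ gradient evaluations under A1–A4, and within $\mathcal{O}(|\log(\epsilon)|^2\epsilon^{-2})$ under A1 and A2 alone. The bound (13) grows with $\hat c$, whereas (12) does not.

## 5 Conclusions

We have reproved the complexity results of Grapiglia and Stella [4] under their assumptions and with smaller constants. The main theorem follows from a one-step inequality valid for every stepsize, the monotonicity of the potential (5) between resets, and a count of the resets. At no point is $b_k$ compared with $L$. For the flexible version with fixed parameters, the same potential removes the logarithmic factor under A1–A4, and it gives a bound with a squared logarithm under A1 and A2 alone. We have not addressed whether the latter bound is sharp.
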